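\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, fullpage}
\usepackage[hidelinks]{hyperref}

\let\emptyset\varnothing
\let\phi\varphi
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\conv}{\mathop{\bf conv}}
\newcommand{\cl}{\mathop{\bf cl}}
\newcommand{\rank}{\mathop{\bf rank}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\eg}{{\it e.g.}}
\newcommand{\ie}{{\it i.e.}}

\title{Splitting Submodular Edges in Convex Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how well an edge on $n$ nodes in the convex flow problem
can be replaced by a network whose edges touch at most two nodes each. The
network may have any number of internal nodes and arbitrary concave gains. We
answer the question, up to logarithmic factors, for edges described by a
nonnegative submodular function. Every such edge is within a factor of $2n$ of a
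network, and we give an explicit edge that requires a factor of
$\Omega(n/\log n)$. When the function is also nondecreasing, a factor of
$2n^{1/3}$ always suffices and a factor of $\Omega((n/\log n)^{1/3})$ is
sometimes required. Both lower bounds come from one rule for combining dual
prices. The second upper bound uses only coverage functions, for which the best
earlier bound we know of is of order $\sqrt n$.
\end{abstract}

\section{Introduction}
Many networks contain components that couple several nodes at once: a wireless
channel serves many receivers, and a single market may trade many assets. The
convex flow problem of~\cite{DAE24} models each such component as a hyperedge
with a convex set of allowable flows. Earlier models with nonlinear gains (see,
\eg,~\cite{Veg14} and its references) allow only edges between two nodes.

Diamandis and Angeris~\cite{DA24} give a calculus for sets of allowable flows,
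which merges several edges into one and, read backwards, splits an edge into
simpler ones. Here we determine how far splitting can be taken for
\emph{submodular edges}, which limit the total flow into each set of nodes $S$
by a submodular function $f(S)$. These edges are the natural candidates for
splitting, since merging the arcs of an ordinary capacitated network always
produces one.

Exact splitting into ordinary arcs is known to fail. \v{Z}ivn\'y, Cohen, and
Jeavons~\cite{ZCJ09} found a submodular function of four variables that is not a
cut function, even with internal nodes. (See~\cite{Iwa16, VBK22} for more on
exact representations.) For approximate splitting, Devanur et al.~\cite{DDSSS13}
showed that the worst case factor is $n^2/4$ when there are no internal nodes
and $f$ vanishes on the full set. For nondecreasing $f$, they considered
coverage functions, which are networks with a single internal layer. The factor
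for these is $O(\sqrt n)$, by the ellipsoid argument of~\cite{GHIM09}, and
$\Omega(n^{1/3}/\log^2 n)$, by~\cite{BH18, BDFKNR12}. That lower bound counts
short descriptions of coverage functions, so it does not cover networks of
unlimited size and depth. For such networks, we know of no earlier lower bound
that grows with $n$, even without gains.

We start by giving a rule that builds dual prices for one objective out of dual
prices for several others. The rule is valid for every network of two-nodeedges, whatever its size and gains.

Second, we apply the rule to an explicit submodular edge and show that splitting
it loses a factor of $\Omega(n/\log n)$. We complement this with a network that
is within a factor of $2n$ of any given submodular edge. Internal nodes
therefore lower the exponent from $2$ to $1$, and neither further nodes nor
nonlinear gains lower it any more.

Last, for nondecreasing $f$, we show that the worst case factor lies between
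$\Omega((n/\log n)^{1/3})$ and $2n^{1/3}$. The lower bound holds for all
networks, while the upper bound needs only coverage functions, so the exponent
is $1/3$ for both.

\paragraph{Outline.}
Section~\ref{sec:setup} defines the splitting factor and states the results.
Section~\ref{sec:prices} proves the rule for combining prices. We treat general
submodular edges in section~\ref{sec:general} and the nondecreasing case in
section~\ref{sec:monotone}. A routine probabilistic construction is deferred to
appendix~\ref{app:sets}.

\section{Problem set up}\label{sec:setup}
We write $V = \{1, \dots, n\}$. For $S \subseteq V$, we let $\ones_S$ be the
indicator vector of $S$ and set $x(S) = \sum_{v \in S} x_v$. A maximum or
supremum over the empty set is zero.

\subsection{Networks}
As in~\cite{DA24}, a \emph{set of allowable flows} is closed, convex, downward
closed, and contains the origin. Positive entries denote flow from the edge into
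a node. A \emph{network} consists of the terminals $V$, finitely many internal
nodes, and finitely many edges $i = 1, \dots, m$. Edge $i$ is incident to
$n_i \le 2$ nodes, picked out by a selector matrix $A_i$, and has an arbitrary
set of allowable flows $T_i \subseteq \reals^{n_i}$. Seen from the terminals,
the network is a single edge with allowable flows
\[
    T = \cl\{ y \in \reals^n \mid (y, 0) \le {\textstyle\sum_{i=1}^m A_i x_i}
    ~\text{for some}~ x_i \in T_i,~ i=1,\dots,m \},
\]
where the zero entries correspond to the internal nodes.

\paragraph{Splitting factor.}
We say that the network is \emph{within a factor of $\alpha \ge 1$} of a set of
allowable flows $P \subseteq \reals^n$ if
\begin{equation}\label{eq:sandwich}
    P \subseteq T \subseteq \alpha P.
\end{equation}
The \emph{splitting factor} of $P$ is the infimum of such $\alpha$ over all
networks.

\paragraph{Interpretation.}
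Scaling every edge by $1/\alpha$ gives a network that allows only flows in $P$.
If $U$ is a concave utility with $U(0) \ge 0$, then
$U(y/\alpha) \ge U(y)/\alpha$, so this network keeps at least a $1/\alpha$
fraction of the optimal utility. Conversely, suppose $\alpha$ is below the
splitting factor. By separation, every network that allows only flows in $P$
then keeps less than a $1/\alpha$ fraction for some nondecreasing linear
utility.

\subsection{Submodular edges}\label{sec:submodular}
Let $f: 2^V \to \reals_+$ satisfy $f(\emptyset) = 0$ and
$f(S) + f(S') \ge f(S \cup S') + f(S \cap S')$ for all $S$ and $S'$. The
\emph{submodular edge} defined by $f$ has allowable flows
\[
    T_f = \{x \in \reals^n \mid x(S) \le f(S) ~\text{for all}~ S \subseteq V\}.
\]
We call the edge \emph{monotone} if $f$ is nondecreasing.

\paragraph{Basic properties.}
We use the following theorem of Edmonds~\cite{Edm70}. Each ordering of $V$ has a
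\emph{greedy vector}, whose entry at $v$ is the change in $f$ when $v$ is added
to its predecessors. The set $T_f$ is the downward closure of the convex hull of
the greedy vectors. For $p \ge 0$, any ordering that sorts $p$ in decreasing
order gives a maximizer of $p^Tx$ over $T_f$.

It follows that the maximum of $x(S)$ over $T_f$ is $f(S)$, and that
$T_{f+g} = T_f + T_g$. If $f$ is nondecreasing, its greedy vectors are
nonnegative. For each $Y \subseteq V$, there is then a vector $y$ with
\begin{equation}\label{eq:greedy}
    y \in T_f, \qquad y \ge 0, \qquad y_v = 0 ~\text{for}~ v \notin Y,
    \qquad y(Y) = f(Y).
\end{equation}

\paragraph{Examples.}
Two simple submodular edges split exactly. First, let $\chi_Z(S)$ be $1$ if $S$
meets the set $Z$ and $0$ otherwise. The edge defined by $c\chi_Z$ distributes
$c$ units among the nodes of $Z$. Its network has one internal node, supplied by
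the edge $(-\infty, c]$, and lossless arcs from that node to $Z$. A nonnegative
combination of the $\chi_Z$ is a \emph{coverage function}.

Second, for disjoint nonempty sets $Z$ and $W$, let $\chi_{Z,W}(S)$ be $1$ if
$S$ meets $Z$ and does not contain $W$, and $0$ otherwise. Each nonzero greedy
vector of $c\chi_{Z,W}$ moves $c$ units from a node of $W$ to a node of $Z$.
Following Lawler~\cite{Law73}, its network has arcs from $W$ to an internal
node, an arc of capacity $c$ to a second internal node, and arcs from there to
$Z$.

Placing networks side by side adds their sets of allowable flows. So, to show
that $T_f$ has splitting factor at most $\alpha$, it is enough to find a
nonnegative combination $g$ of these functions with $f \le g \le \alpha f$.

\subsection{Main results}
Let $\alpha_n$ be the supremum of the splitting factor over all submodular edges
on $n$ nodes. We will show that, for every $n \ge 2$,
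\begin{equation}\label{eq:main-general}
    \frac{n-1}{4\log_2 n} \le \alpha_n \le 2n.
\end{equation}
Let $\alpha_n^+$ be the same supremum over monotone edges. We will also show
that
\begin{equation}\label{eq:main-monotone}
    \frac{1}{500}\left(\frac{n}{\log_2 n}\right)^{1/3} \le \alpha_n^+ \le 2n^{1/3},
\end{equation}
where the upper bound holds for every $n$ and the lower bound holds for all
sufficiently large $n$.

\section{A calculus of prices}\label{sec:prices}
In this section, $P$ is a set of allowable flows that is the downward closure of
a polytope, and $\sigma(p) = \max_{y \in P} p^Ty$ is its support function, for
$p \ge 0$.

\paragraph{Price rules.}
Fix finitely many test sets $X_j \subseteq V$. The \emph{signature} of a
terminal $v$ is the set of indices $I_v = \{j \mid v \in X_j\}$. A \emph{price
rule} is a random function $\phi$ from sets of indices to $[0,1]$, drawn from a
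finite family, that is always nondecreasing and has $\phi(\emptyset) = 0$. The
rule has \emph{sensitivities} $K_j$ if
\[
    \Expect\left(\phi(I \cup \{j\}) - \phi(I)\right) \le K_j
\]
for every set of indices $I$ and every index $j$. It assigns the random price
$p_v = \phi(I_v)$ to each terminal $v$.

\paragraph{Price inequality.}
We claim that, if some network is within a factor of $\alpha$ of $P$, then every
price rule satisfies
\begin{equation}\label{eq:price}
    \Expect \sigma(p) \le \alpha \sum_j K_j \sigma(\ones_{X_j}).
\end{equation}
This is a weighted form of the argument of~\cite{ZCJ09}, where maps that do not
increase Hamming distance are applied to cuts. We extend it to edges with gains
in three steps.

\paragraph{Dual problem.}
Fix $\delta > 0$. For each vertex $y$ of the polytope generating $P$, choose
edge flows that deliver $y - \delta\ones$ to the terminals. These exist
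by~\eqref{eq:sandwich} and downward closure. Replace each $T_i$ by the downward
closure of the convex hull of the origin and the chosen flows on edge $i$. The
new network is polyhedral, and its allowable flows lie between $P - \delta\ones$
and $\alpha P$.

Let $\sigma_i$ be the support function of the new $T_i$. For node prices
$\nu \ge 0$, set $D(\nu) = \sum_i \sigma_i(A_i^T\nu)$. Linear programming
duality gives, for every $p \ge 0$,
\begin{equation}\label{eq:duality}
    \sigma(p) - \delta\ones^Tp
    \le \min\{D(\nu) \mid \nu \ge 0,~ \nu_v = p_v ~\text{for}~ v \in V\}
    \le \alpha\sigma(p).
\end{equation}

\paragraph{Two-node edges.}
For an edge with two nodes, the function $s \mapsto \sigma_i(s, 1-s)$ is
nonnegative, convex, and piecewise linear on $[0,1]$. It therefore equals its
minimum value plus a nonnegative combination of hinges $(s - s_0)_+$ and
$(s_0 - s)_+$ with $s_0 \in [0,1]$. By homogeneity, $\sigma_i(A_i^T\nu)$ is a
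finite sum of terms of the form
\begin{equation}\label{eq:hinge}
    (c\nu_u - c'\nu_v)_+, \qquad c, c' \ge 0.
\end{equation}
An edge with one node contributes one such term, with $c' = 0$. So $D$ is also a
sum of terms of this form.

\paragraph{Combining prices.}
Extend $\phi$ to nonnegative vectors $z$ by its Lov\'asz extension,
\[
    \hat\phi(z) = \int_0^\infty \phi(\{j \mid z_j > \theta\})\,d\theta,
\]
which is nonnegative and positively homogeneous. Since $\phi$ is nondecreasing,
\[
    \Expect\,(\phi(I) - \phi(I'))_+ \le \Expect\,(\phi(I) - \phi(I \cap I'))
    \le \sum_{j \in I \setminus I'} K_j.
\]
Applying this to the level sets of $z$ and $z'$ and integrating gives
\begin{equation}\label{eq:contract}
    \Expect\,(\hat\phi(z) - \hat\phi(z'))_+ \le \sum_j K_j (z_j - z'_j)_+.
\end{equation}

Now let $\nu^j$ attain the minimum in~\eqref{eq:duality} for the terminal prices
$\ones_{X_j}$. At every node $v$, internal or not, collect these prices into the
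vector $z^v = (\nu^j_v)_j$ and define $\nu_v = \hat\phi(z^v)$. At a terminal,
this gives $\nu_v = \phi(I_v) = p_v$. For each term~\eqref{eq:hinge},
apply~\eqref{eq:contract} with $z = cz^u$ and $z' = c'z^v$. Summing over the
terms, we get
\[
    \Expect D(\nu) \le \sum_j K_j D(\nu^j).
\]
By~\eqref{eq:duality}, the left side is at least $\Expect\sigma(p) - \delta n$
and the right side is at most $\alpha\sum_j K_j\sigma(\ones_{X_j})$. Since
$\delta$ was arbitrary, this proves~\eqref{eq:price}.

\paragraph{Example.}
Consider an edge that needs one unit of each of two inputs to make one unit of
output, so $P = \conv\{0, (-1,-1,1)\} - \reals^3_+$. Take $X_1 = \{1,3\}$ and
$X_2 = \{2,3\}$, and let $\phi(I)$ be $1$ if $I = \{1,2\}$ and $0$ otherwise.
The left side of~\eqref{eq:price} is $1$ and the right side is $0$. This edge
has an infinite splitting factor, so some assumption on $P$ is needed for any
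upper bound.

\section{General submodular edges}\label{sec:general}
We now prove~\eqref{eq:main-general}, starting with the lower bound.

\subsection{Lower bound}
\paragraph{The edge.}
Let $Z$ and $W$ be two disjoint copies of $\mathbf{F}_2^r \setminus \{0\}$, and
take these as the terminals. Let $M$ be the matrix over $\mathbf{F}_2$ with
entries $M_{uv} = u^Tv$ for $u \in Z$ and $v \in W$. Define
\[
    f(S) = \rank M[Z \cap S,\, W \setminus S].
\]
To see that $f$ is submodular, assign to each $u \in Z$ the corresponding row of
$M$ and to each $v \in W$ the corresponding unit vector. Then $f(S)$ is the rank
of the vectors assigned to $S$, minus $|S \cap W|$. This is a linking system in
the sense of~\cite{Sch79}, and the edge moves flow from $W$ to $Z$.

\paragraph{Test sets.}
We index the test sets by $\mathbf{F}_2^r$. Let $X_0 = Z$, and let
$X_u = \{u\} \cup \{v \in W \mid u^Tv = 1\}$ for $u \in Z$. Then $f(X_0) = r$
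and $f(X_u) = 0$. The signatures are $I_u = \{0, u\}$ for $u \in Z$ and
$I_v = \{u \mid u^Tv = 1\}$ for $v \in W$.

\paragraph{Price rule.}
Draw $(u,v)$ uniformly from the $2^{r-1}(2^r - 1)$ pairs with $u^Tv = 1$. Let
$\phi(I)$ be $1$ if $I$ contains both $u$ and some vector orthogonal to $v$, and
$0$ otherwise. Then $\phi(I_u) = 1$ and $\phi(I_v) = 0$. The terminal prices are
therefore $\ones_S$ for a set $S$ that contains $u$ and omits $v$, and so
$\sigma(p) = f(S) \ge 1$.

Only the sensitivity $K_0$ matters, since the other test sets have value zero.
Adding the index $0$ to $I$ changes $\phi$ only if $u \in I$ and $v$ has inner
product $1$ with every vector in $I$. Suppose that such a pair exists, and let
$s$ be the dimension of the span of $I$. Then $I$ lies in an affine hyperplane
of its span, so there are at most $2^{s-1}$ choices of $u$. There are also at
most $2^{r-s}$ choices of $v$. (This is the usual rectangle bound for the inner
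product matrix~\cite{KN97}.) We may thus take $K_0 = 1/(2^r - 1)$,
and~\eqref{eq:price} gives
\[
    \alpha \ge \frac{2^r - 1}{r}.
\]

For a general $n \ge 2$, choose the largest $r$ with $2(2^r - 1) \le n$ and let
$f$ ignore the remaining terminals. Then $2^r - 1 \ge (n-1)/4$ and
$r \le \log_2 n$, which proves the lower bound in~\eqref{eq:main-general}.

\subsection{Upper bound}
\paragraph{Adding a node.}
Given any submodular edge, set $V' = V \cup \{0\}$ and extend $f$ by
\[
    f(S \cup \{0\}) = f(S) + f(V)(|V \setminus S| - 1), \qquad S \subseteq V.
\]
The extension is nonnegative and has $f(V') = 0$. It is submodular because the
added term is affine and nonincreasing in $\ones_S$. The function
$\bar f(S) = f(V' \setminus S)$ has the same properties.

\paragraph{Thresholds.}
For $u \in V'$ and $\theta > 0$, let $B_u(\theta)$ be the smallest minimizer of
\[
    f_\theta(B) = f(B) + \theta|B|
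\]
over the sets $B \subseteq V'$ that contain $u$. (The minimizers are closed
under intersection. Parametric minimization of this kind is classical;
see~\cite{Top78, Fuj80}.) Comparing with $B = V'$ shows that
\begin{equation}\label{eq:cheap}
    f(B_u(\theta)) \le n\theta.
\end{equation}
These sets shrink as $\theta$ grows. Indeed, for $\theta < \theta'$, the sets
$B = B_u(\theta)$ and $B' = B_u(\theta')$ satisfy
\[
    f_\theta(B \cup B') + f_{\theta'}(B \cap B')
    \le f_\theta(B) + f_{\theta'}(B') - (\theta' - \theta)|B' \setminus B|,
\]
and optimality forces $B' \subseteq B$. For large $\theta$, we have
$B_u(\theta) = \{u\}$.

Define $\bar B_v(\theta)$ in the same way from $\bar f$. For $u \ne v$, set
\[
    a_{uv} = \sup\{\theta > 0 \mid v \in B_u(\theta)\}, \qquad
    b_{uv} = \sup\{\theta > 0 \mid u \in \bar B_v(\theta)\},
\]
and let
\begin{equation}\label{eq:g}
    g(S) = \sum_{v \notin S} \max_{u \in S} a_{uv}
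         + \sum_{u \in S} \max_{v \notin S} b_{uv}.
\end{equation}
We will show that $f \le ng \le 2nf$. This is clear for $S = \emptyset$ and
$S = V'$, so fix any other $S \subseteq V'$.

\paragraph{Bound from above.}
Let $\Phi(\theta)$ be the minimum of $f(R) + \theta|R \setminus S|$ over
$R \supseteq S$, and let $R(\theta)$ be a minimizer. The function $\Phi$ is
piecewise linear, with slope $|R(\theta) \setminus S|$ away from its
breakpoints. It rises from $\Phi(0) = 0$ to $f(S)$, so
\[
    \int_0^\infty |R(\theta) \setminus S|\,d\theta = f(S).
\]
For $u \in S$, write $B = B_u(\theta)$ and $R = R(\theta)$. Since
$f_\theta(B \cup R) \ge f_\theta(R)$, submodularity gives
$f_\theta(B \cap R) \le f_\theta(B)$. As $B$ is the smallest minimizer
containing $u$, we get $B \subseteq R$.

A node $v \notin S$ therefore lies in $R(\theta)$ whenever
$\theta < \max_{u \in S} a_{uv}$, so the first sum in~\eqref{eq:g} is at most
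$f(S)$. The same argument, applied to $\bar f$ and $V' \setminus S$, bounds the
second sum. Hence $g(S) \le 2f(S)$.

\paragraph{Bound from below.}
Each node $z \in V'$ contributes exactly one term to~\eqref{eq:g}; call it
$c_z$. Fix $\delta > 0$. Starting from $R = \emptyset$, visit the nodes in
nondecreasing order of $c_z$. At node $z$, replace $R$ by
\[
    R \cup B_z(c_z + \delta) \quad \text{if}~ z \in S, \qquad\qquad
    R \setminus \bar B_z(c_z + \delta) \quad \text{if}~ z \notin S.
\]
After each step, $R$ agrees with $S$ on all visited nodes. To see this, suppose
we visit $u \in S$ after $v \notin S$. Then $a_{uv} \le c_v < c_u + \delta$, so
this step does not add $v$. Similarly, if we visit $v \notin S$ after $u \in S$,
then $b_{uv} \le c_u < c_v + \delta$, so this step does not remove $u$. The
process thus ends with $R = S$.

By~\eqref{eq:cheap}, the step at $z$ takes a union or an intersection with a set
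of value at most $n(c_z + \delta)$. Since $f$ is submodular and nonnegative, the
step increases $f(R)$ by at most this amount. Summing over $z$ and sending
$\delta \to 0$ gives $f(S) \le ng(S)$.

\paragraph{The network.}
Write each maximum in~\eqref{eq:g} as an integral over its level sets. This
expresses $g$ as a nonnegative combination of $O(n^2)$ functions $\chi_{Z,W}$ on
$V'$. Restricted to subsets of $V$, each of these is either zero or one of the
examples in~\S\ref{sec:submodular}. The network for $ng$ is then within a factor
of $2n$ of $T_f$, which completes the proof of~\eqref{eq:main-general}.

\section{Monotone edges}\label{sec:monotone}
The lower bound in the previous section relies on the many sets where $f$
vanishes. A nondecreasing function vanishes only on sets of nodes that can
receive no flow at all, so we need a different edge and a different price rule
to prove~\eqref{eq:main-monotone}.

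\subsection{The edge}
For $n$ sufficiently large, define
\[
    w = \lceil 8\log_2 n \rceil, \qquad
    k = \lfloor (w^2n)^{1/3}/4 \rfloor, \qquad
    q = \lceil n/k \rceil, \qquad L = wq.
\]

\paragraph{Test sets.}
Given sets $X_1, \dots, X_L \subseteq V$ and a set of indices $J$, write
\[
    X(J) = \bigcup_{j \in J} X_j, \qquad
    d(J) = \sum_{j \in J} |X_j| - |X(J)|, \qquad
    c(J) = |\{v \in V \mid I_v \subseteq J\}|.
\]
Here $d(J)$ measures the overlap among the sets indexed by $J$, and $c(J)$
counts the signatures contained in $J$. In appendix~\ref{app:sets}, we show that
the sets can be chosen so that
\begin{alignat}{2}
    |X_j| &\le 2k &\qquad& \text{for every}~ j, \label{eq:size}\\
    d(J) &\le w|J|/2 && \text{whenever}~ |J| \le 4k/w, \label{eq:overlap}\\
    c(J) &\le 8|J|/w && \text{whenever}~ |J| \le L/2. \label{eq:sparse}
\end{alignat}

\paragraph{Rank function.}
We use the matroid construction of Balcan and Harvey~\cite{BH18}, and verify the
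few facts that we need about it. Let
\[
    h(S,J) = |S \setminus X(J)| + w|J| - d(J), \qquad
    f(S) = \min\Bigl\{k,~ \min_{|J| \le 4k/w} h(S,J)\Bigr\}.
\]
The function $f$ is nondecreasing, and~\eqref{eq:overlap} gives
$f(\emptyset) = 0$. Since
\[
    h(S,J) = |S \cup X(J)| - \sum_{j \in J}(|X_j| - w),
\]
the function $h$ is jointly submodular in $S$ and $J$.

If $f(S) = k$ or $f(S') = k$, the submodular inequality for $f$ follows from
monotonicity. Otherwise, by~\eqref{eq:overlap}, the minimizers $J$ and $J'$ for
$S$ and $S'$ have fewer than $2k/w$ elements each. Both $J \cup J'$ and
$J \cap J'$ are then admissible, and the inequality follows from that for $h$.
So $f$ defines a monotone edge.

\paragraph{Two kinds of sets.}
Taking $J = \{j\}$ shows that $f(X_j) \le w$. In contrast, let $Y$ be a
uniformly random subset of $V$ of size $k$. By~\eqref{eq:size}, the probability
that $|Y \cap X_j| \ge w/2$ for some $j$ is at most $L(2k^2/n)^{w/2}$, which is
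below $1/2$ for large $n$. When there is no such $j$, we have $h(Y,J) \ge k$ for
every admissible $J$, by~\eqref{eq:overlap}. Hence
\begin{equation}\label{eq:random-set}
    \Expect f(Y) \ge k/2.
\end{equation}

\subsection{Lower bound}
\paragraph{High level outline.}
We want a price rule that equals $1$ on the signature of every node in $Y$. The
obvious choice asks whether $I$ contains one of these signatures. This rule is
too sensitive, as a single new index can complete many signatures at once. We
fix this by first enlarging $I$, so that it already contains any indices that
would complete many signatures.

\paragraph{Enlarging a set.}
Let $b = \lfloor L/8 \rfloor$ and $\tau = w/16$. For $|I| \le b$ and
$0 \le t \le \tau$, define
\[
    \Phi_t(I) = \min\{|J| - t\,c(J) \mid J \supseteq I,~ |J| \le L/2\}.
\]
By~\eqref{eq:sparse}, the objective is at least $|J|/2$. Comparing with $J = I$
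shows that every minimizer has $|J| \le 2|I| \le L/4$.

The function $c$ is supermodular, since it is a sum of indicators of the
conditions $I_v \subseteq J$. The objective is therefore submodular. Let $J$ and
$J'$ be minimizers for $I$ and $I'$, where $I \subseteq I'$. Then $J \cap J'$ is
feasible for $I$, and $J \cup J'$ is feasible for $I'$ because it has at most
$L/2$ elements. By submodularity, both are again minimizers. It follows that
there is a largest minimizer $J_t(I)$, and that it is nondecreasing in $I$.

\paragraph{Averaging.}
For $v \in V$ and $|I| \le b$, let $\psi_v(I)$ be the fraction of
$t \in [0,\tau]$ for which $I_v \subseteq J_t(I)$. This function is
nondecreasing and equals $1$ when $I_v \subseteq I$. It vanishes at
$I = \emptyset$, because $J_t(\emptyset) = \emptyset$ and $c(\emptyset) = 0$.

As a function of $t$, the value $\Phi_t(I)$ is piecewise linear, with slope
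$-c(J_t(I))$ away from its breakpoints. Since $\Phi_0(I) = |I|$, we get
\begin{equation}\label{eq:average}
    \sum_{v \in V} \psi_v(I) = \frac1\tau\int_0^\tau c(J_t(I))\,dt
    = \frac{|I| - \Phi_\tau(I)}{\tau}.
\end{equation}
But $\Phi_\tau(I)$ is nondecreasing in $I$, as the feasible set only shrinks.
Adding one index to $I$ therefore increases the sum~\eqref{eq:average} by at
most $1/\tau$.

\paragraph{Price rule.}
For the random set $Y$ above, let
\[
    \phi(I) = \min\Bigl\{1,~ \frac{|I|}{b} + \sum_{v \in Y}\psi_v(I)\Bigr\}
\]
if $|I| \le b$, and let $\phi(I) = 1$ otherwise. This is a price rule, and it is
constant on the sets with $|I| \ge b$. Each terminal lies in $Y$ with
probability $k/n$, so we may take every sensitivity to be
\[
    K = \frac1b + \frac{k}{n\tau}.
\]
For large $n$, we have $LK = L/b + 16qk/n \le 26$.

The terminal prices satisfy $p \ge \ones_Y$, so $\sigma(p) \ge f(Y)$
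by~\eqref{eq:greedy}. Combining~\eqref{eq:price} with~\eqref{eq:random-set} and
$f(X_j) \le w$ gives $k/2 \le 26\alpha w$. In other words,
\[
    \alpha \ge \frac{k}{52w}
    = \frac{1 - o(1)}{416}\left(\frac{n}{\log_2 n}\right)^{1/3},
\]
which proves the lower bound in~\eqref{eq:main-monotone}.

\subsection{Upper bound}
Let $f$ define any monotone edge. We will show that there is a coverage function
$g$ with
\begin{equation}\label{eq:coverage}
    f \le g \le 2n^{1/3}f.
\end{equation}

\paragraph{Dual problem.}
Finding $g$ is a linear feasibility problem in the weights of the functions
$\chi_Z$. By Farkas' lemma, it suffices to prove the following statement.
Suppose that $\lambda$ and $\mu$ are nonnegative weights on the subsets of $V$
that satisfy
\begin{equation}\label{eq:dominate}
    \sum_Y \lambda_Y g(Y) \le \sum_X \mu_X g(X)
    \quad \text{for every coverage function}~ g.
\end{equation}
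Then the totals
\[
    G = \sum_Y \lambda_Y f(Y), \qquad F = \sum_X \mu_X f(X)
\]
satisfy $G \le 2n^{1/3}F$.

We apply~\eqref{eq:dominate} to two kinds of coverage functions, each defined by
a vector $a \in \reals^n_+$. The first is $X \mapsto \max_{v \in X} a_v$, which
is an integral of $\chi_Z$ over the level sets $Z$ of $a$. The second is
$X \mapsto \sqrt{a(X)}$, the type of function used in~\cite{GHIM09}. It is a
coverage function because
\[
    \sqrt{a(X)} = \frac{1}{2\sqrt\pi}\int_0^\infty
    \bigl(1 - e^{-\theta a(X)}\bigr)\theta^{-3/2}\,d\theta,
\]
and $1 - e^{-\theta a(X)} = \Expect\chi_Z(X)$ when $Z$ contains each $v$
independently with probability $1 - e^{-\theta a_v}$.

If $F = 0$, applying~\eqref{eq:dominate} to $\max_{v \in X} f(\{v\})$ shows that
$G = 0$. We may therefore assume that $F$ and $G$ are positive. We may also
discard every $Y$ with $\lambda_Y f(Y) = 0$, as this
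preserves~\eqref{eq:dominate}.

\paragraph{Residual edge.}
Let each set $X$ arrive at the times of an independent Poisson process of rate
$\mu_X$, and let $R_t$ be the union of the sets that have arrived by time $t$.
Define
\[
    f^t(S) = \Expect\left(f(S \cup R_t) - f(R_t)\right).
\]
Each $f^t$ defines a monotone edge, and $f^0 = f$. By submodularity, $f^t(S)$ is
nonincreasing in $t$. Subadditivity gives $\Expect f(R_t) \le tF$, so
\begin{equation}\label{eq:residual}
    f^t(S) \ge f(S) - tF.
\end{equation}
Differentiating the expectation, we find that
\begin{align*}
    -\frac{d}{dt}f^t(S)
    &= \sum_X \mu_X\left(f^t(S) + f^t(X) - f^t(S \cup X)\right)\\
    &\ge \sum_X \mu_X \max_{v \in S \cap X} f^t(\{v\})
    \ge \sum_Y \lambda_Y \max_{v \in S \cap Y} f^t(\{v\}).
\end{align*}
The first inequality holds because each term in parentheses is at least
$f^t(S \cap X)$. The second is~\eqref{eq:dominate}. Since $f^t \ge 0$,
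integrating gives
\begin{equation}\label{eq:integrated}
    f(S) \ge \sum_Y \lambda_Y \int_0^\infty \max_{v \in S \cap Y} f^t(\{v\})\,dt.
\end{equation}

\paragraph{A square root below $f$.}
For each $Y$, set $t_Y = f(Y)/(3F)$. Let $y^Y$ be the vector
from~\eqref{eq:greedy} for the function $f^{t_Y}$ and the set $Y$.
Using~\eqref{eq:residual}, we have
\[
    y^Y(Y) \ge \tfrac23 f(Y), \qquad y^Y(S) \le f(S), \qquad
    y^Y_v \le f^t(\{v\}) \quad \text{for}~ t \le t_Y.
\]
The last property and~\eqref{eq:integrated} give
$f(S) \ge \sum_Y \lambda_Y t_Y \max_{v \in S} y^Y_v$. Multiplying by $f(S)$ and
using the middle property in each term, we get
\begin{equation}\label{eq:root}
    f(S)^2 \ge a(S) \quad \text{for all}~ S, \qquad \text{where} \quad
    a_v = \sum_Y \lambda_Y t_Y (y^Y_v)^2.
\end{equation}

\paragraph{Final bound.}
Let $Q_Y = \sum_v (y^Y_v)^2/a_v$, where the sum is over the nodes with
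$a_v > 0$. These nodes include the support of $y^Y$, so $Q_Y > 0$. By the
definition of $a$, we have $\sum_Y \lambda_Y t_Y Q_Y \le n$; \ie,
\begin{equation}\label{eq:budget}
    \sum_Y \lambda_Y f(Y) Q_Y \le 3nF.
\end{equation}
The Cauchy--Schwarz inequality gives
$\sqrt{a(Y)Q_Y} \ge y^Y(Y) \ge \frac23 f(Y)$. Together with~\eqref{eq:root}
and~\eqref{eq:dominate}, this yields
\[
    F \ge \sum_X \mu_X\sqrt{a(X)} \ge \sum_Y \lambda_Y\sqrt{a(Y)}
    \ge \frac23\sum_Y \frac{\lambda_Y f(Y)}{\sqrt{Q_Y}}
    \ge \frac23\, G\sqrt{\frac{G}{3nF}}.
\]
The last step uses~\eqref{eq:budget} and Jensen's inequality for
$s \mapsto s^{-1/2}$, with weights $\lambda_Y f(Y)/G$. Rearranging gives
$G^3 \le (27/4)nF^3 \le 8nF^3$. This proves~\eqref{eq:coverage} and completes
the proof of~\eqref{eq:main-monotone}.

\paragraph{Discussion.}
The function $g$ may have exponentially many terms. However, for any
$\epsilon > 0$, every coverage function is within a factor of $1 + \epsilon$ of
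one whose number of terms is polynomial in $n$ and
$1/\epsilon$~\cite{BDFKNR12}. Every monotone edge is therefore within a factor
of $O(n^{1/3})$ of a network of polynomial size. We show only that this network
exists, and do not give an efficient method for finding it.

\section{Conclusion}
We have determined, up to logarithmic factors, the worst case loss from
splitting a submodular edge on $n$ nodes into edges on at most two nodes. The
loss is about $n$ in general and about $n^{1/3}$ for monotone edges. In both
cases, a network without gains and with at most two internal layers nearly
matches a lower bound that holds for every network. Hyperedges thus give the
convex flow problem modeling power that two-node edges cannot recover to within
any constant factor, even for these well-behaved edges.

\paragraph{Future work.}
Several questions remain. First, our bounds differ by a factor of order
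$\log n$ in~\eqref{eq:main-general} and of order $(\log n)^{1/3}$
in~\eqref{eq:main-monotone}. Which side is correct? Second, what is the exponent
for undirected edges, where $f(S) = f(V \setminus S)$? Finally, our upper bounds
apply only to the sets $T_f$. Does a factor of $O(n)$ also suffice for edges
with nonlinear gains whose support function is submodular in the prices?

\appendix

\section{Existence of the test sets}\label{app:sets}
We show that random sets satisfy~\eqref{eq:size}, \eqref{eq:overlap},
and~\eqref{eq:sparse} with positive probability when $n$ is large. Divide the
$L$ indices into $w$ groups of size $q$. Each terminal $v$ picks one index from
each group, uniformly and independently. These picks form its signature $I_v$,
and we set $X_j = \{v \mid j \in I_v\}$. Note that $L \le n$ for large $n$.

\paragraph{Sizes.}
Each $|X_j|$ is binomial with mean $n/q \le k$. By the Chernoff
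bound,~\eqref{eq:size} fails with probability at most $Le^{-k/3}$, which tends
to zero.

\paragraph{Overlaps.}
Fix $J$ with $1 \le |J| \le 4k/w$, and let $\eta = |J|/q$, which is at most
$1/2$ for large $n$. We have $d(J) = \sum_v (N_v - 1)_+$, where the variables
$N_v = |I_v \cap J|$ are independent. Each $N_v$ is a sum of independent
indicators with total mean $\eta$, so it equals $l$ with probability at most
$\eta^l/l!$. Thus
\[
    \Expect 2^{(N_v - 1)_+} \le 1 + \sum_{l \ge 2}\frac{2^{l-1}\eta^l}{l!}
    \le 1 + 2\eta^2 \le 2^{3\eta^2}.
\]
Since $q \ge n/k$ and $64k^3 \le w^2n$, we also have
\[
    3n\eta^2 \le \frac{12k^3|J|}{wn} \le \frac{w|J|}{4}.
\]
By Markov's inequality, $d(J) > w|J|/2$ has probability at most
$2^{-w|J|/4} \le n^{-2|J|}$. There are at most $n^i$ sets $J$ of size $i$,
so~\eqref{eq:overlap} fails with probability at most $1/(n-1)$.

\paragraph{Contained signatures.}
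No signature is empty, so $c(\emptyset) = 0$. Fix a size $1 \le i \le L/2$, and
let $z = L/i \ge 2$ and $l = \lceil 8i/w \rceil$. By the inequality of
arithmetic and geometric means, a given signature lies in a given set of $i$
indices with probability at most $z^{-w}$. The probability that some set of $i$
indices contains $l$ signatures is then at most
\[
    \binom{L}{i} n^l z^{-wl} \le z^{3i} z^{wl/8} z^{-wl} \le z^{-wl/2} \le 2^{-4i}.
\]
Here we used $\binom{L}{i} \le (ez)^i \le z^{3i}$, along with $n \le 2^{w/8}$
and $8i \le wl$. Summing over $i$ shows that~\eqref{eq:sparse} fails with
probability at most $1/15$. For large $n$, the three failure probabilities sum
to less than $1$, so the required sets exist.

\end{document}
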